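\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Sums of Pseudoskeletons over Arbitrary Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least rank of $A-\sum_{i=1}^kC_iX_iR_i$ over all mixing matrices $X_i$, where $A$ has $n$ columns, and show that the problem has three regimes. For $k\leq3$, over any field with at least three elements, the minimum is computable with polynomially many field operations and is unchanged by field extension. For $k=4$, over $\Q$ or a fixed finite field, the problem is NP-complete, but for each fixed $\eps>0$ it can be solved within $\eps n$ in randomized polynomial time. Over any field, extending the field lowers the four-term minimum by only $O(n^{3/4})$. For $k=5$ the problem is equivalent to the solvability of arbitrary polynomial systems over the field. It is then NP-hard to approximate within $\eps n$ for some $\eps>0$ in characteristic zero, and the real and complex minima can differ by a constant multiple of $n$.
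\end{abstract}

\maketitle

\section{Introduction}

A pseudoskeleton of a matrix $A$ is a product $CXR$ in which $C$ consists of columns of $A$, $R$ consists of rows of $A$, and the mixing matrix $X$ is free \cite{GTZ}. The exact theory of a single pseudoskeleton is well understood. Building on \cite{HH} and on the rank identities of Marsaglia and Styan \cite{MS}, Hamm \cite{Hamm} characterized when $A=CU^\sim R$, where $U$ is the intersection of $C$ and $R$ and $U^\sim$ is a generalized inverse. The answer is a rank condition, and neither the field nor the choice of $U^\sim$ matters.

It is natural to ask how far such a theory extends. With $k$ pseudoskeletons, the basic question is to minimize the rank of the residual
\[A-C_1X_1R_1-\dots-C_kX_kR_k.\]
For general $C_i$ and $R_i$ this includes minimal rank completion of a matrix with $k$ unknown blocks. Field-independent formulas are known for $k\leq2$ (see Tian \cite{Tian}) and for triangular patterns (Woerdeman \cite{Woe}; see also \cite{CJRW}). Grossmann and Woerdeman \cite{GW} studied cyclic patterns and introduced the fractional minimal rank, in which the data are tensored with a large identity matrix. For $k=3$ the fractional problem over finite fields was solved by Yao and Jafar \cite{YJ}, in the language of linear computation broadcast with three users. On the other side, rank minimization is hard in general \cite{BFS,Peeters}, even when only a diagonal is unknown \cite{TVZ}. Those reductions use an unbounded number of unknown blocks, so they do not say where the field-independent theory ends.

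This paper shows that it ends in two steps.
\begin{itemize}
\item For $k\leq3$ and $\F\neq\F_2$, the minimum is given by an explicit integer program in eight variables whose data are ranks (Theorem \ref{THM:Three}).
\item For $k=4$, over $\Q$ or a fixed finite field, the problem is NP-complete but has a randomized additive approximation scheme (Theorem \ref{THM:FourAlg}). Over every field, the minimum is within $O(n^{3/4})$ of its fractional version and of its value over any extension field (Theorem \ref{THM:Four}).
\item For $k=5$ every polynomial system can be encoded. The sublinear bound fails over $\R$, and in characteristic zero additive approximation is NP-hard (Theorem \ref{THM:Five}).
\end{itemize}
The exact hardness results hold already for a $4\times4$, respectively $5\times5$, block matrix with unknown diagonal blocks. They also hold when all $C_i$ and $R_i$ are column and row submatrices of $A$.

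The three regimes reflect the fact that classifying three, four and five subspaces of a vector space is a problem of finite, tame and wild type. The classification cannot be applied to the input, which amounts to $2k$ subspaces. We apply it to the unknown kernel of the residual.

Theorem \ref{THM:Three} is an integer counterpart of the linear program in \cite{YJ}; our main contribution concerns $k=4$ and $k=5$. Several ideas there are borrowed. Cutting tame representations into small pieces is due to Elek \cite{Elek} and Eckert \cite{Eckert}. Our encoding of polynomial systems follows the universality theorems for quiver Grassmannians \cite{Reineke,Ringel}. The use of property (T) to control almost invariant subspaces comes from Lubotzky and Zelmanov \cite{LZ}.

Section \ref{SEC:Prelim} fixes notation and restates the problem in terms of subspaces. Sections \ref{SEC:Three}, \ref{SEC:Four} and \ref{SEC:Five} treat three, four and five terms.

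\section{Preliminaries}\label{SEC:Prelim}

The field $\F$ is arbitrary unless we say otherwise, all vector spaces are finite dimensional, and $[k]=\{1,\dots,k\}$. We write $A(I,:)$, $A(:,J)$ and $A(I,J)$ for submatrices. A generalized inverse of $U$ is a matrix $U^\sim$ with $UU^\sim U=U$. In complexity statements the field is fixed, and in characteristic zero the input is rational.

\begin{definition}
Given $A\in\F^{m\times n}$ and matrices $C_i,R_i$ of compatible sizes for $i\in[k]$, put
\[\rho=\min_{X_1,\dots,X_k}\rank\Big(A-\sum_{i=1}^kC_iX_iR_i\Big).\]
Let $\rho_\K$ be this minimum over an extension field $\K$. Let $\rho^{(b)}$ be the minimum over $\F$ for the data $A\otimes I_b$, $C_i\otimes I_b$, $R_i\otimes I_b$. The \emph{fractional minimum} is $\rho^*=\inf_b\rho^{(b)}/b$.
\end{definition}

The sequence $\rho^{(b)}$ is subadditive, so the infimum is a limit. Our starting point is the following part of \cite[Theorem 3.1]{Hamm}.

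\begin{theorem}[\cite{Hamm}]
Let $C=A(:,J)$, $R=A(I,:)$ and $U=A(I,J)$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\rank U=\rank A$;
\item $A=CU^\sim R$ for some $U^\sim$;
\item $A=CU^\sim R$ for every $U^\sim$.
\end{enumerate}
\end{theorem}

More generally, $\rank(A-CXR)=\rank A-\dim\ker(I-XU)$ in this setting. Hence $\rho=\rank A-\rank U$, and every generalized inverse of $U$ is an optimal mixing matrix.

A \emph{diagonal problem} asks for the least rank of a $k\times k$ block matrix $H$ when its diagonal blocks, which may be rectangular, are replaced arbitrarily. This is the case in which the $C_i$ and $R_i$ are coordinate inclusions and projections.

Every diagonal problem is also a problem about actual columns and rows. To see this, let $\widetilde H=\left[\begin{smallmatrix}H&I\\ I&0\end{smallmatrix}\right]$, and distribute the new rows and columns among the blocks so that the new ones lie in diagonal blocks. This does not change the minimum, and $\widetilde H$ is invertible. Let $A=\widetilde H^{-1}$. If $Y$ is block diagonal with blocks $X_i$ in positions $J_i\times I_i$, then
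\[A(\widetilde H-Y)A=A-\sum_iA(:,J_i)\,X_i\,A(I_i,:).\]

\begin{definition}
A \emph{system} $\cS$ is a vector space $T$ with subspaces $Q_i\subset P_i\subset T$ for $i\in[k]$. A subspace $Z\subset T$ is \emph{admissible} if $Z\cap P_i\subset Q_i$ for all $i$. The largest dimension of an admissible subspace is denoted by $\mu=\mu(\cS)$.
\end{definition}

The system of the data $A,C_i,R_i$ is
\[T=\Big\{(v,y_1,\dots,y_k):Av=\sum_iC_iy_i\Big\},\quad P_i=\{R_iv=0\},\quad Q_i=\{R_iv=0,\ y_i=0\}.\]

\begin{lemma}\label{LEM:Kernel}
For this system, $\rho=n-\mu$. From an admissible $Z$ one obtains, by linear algebra, mixing matrices with residual rank at most $n-\dim Z$.
\end{lemma}

\begin{proof}
Given the $X_i$, the vectors $(v,X_1R_1v,\dots,X_kR_kv)$ with $v$ in the kernel of the residual form an admissible subspace. Conversely, on an admissible $Z$ the rule $R_iv\mapsto y_i$ is a well-defined linear map. Extend it to $X_i$. The projection to $v$ is then injective on $Z$ and maps $Z$ into the kernel of the residual.
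\end{proof}

Every system with $T=\F^n$ arises in this way. Choose $R_i$ with kernel $P_i$ and $A_i$ with $\ker A_i\cap P_i=Q_i$. Let $A$ have block rows $A_i$, and let $C_i$ be the inclusion of the $i$th block row. If $T$ is a direct sum of $k$ spaces and $P_i$ is the kernel of the $i$th projection, the result is a diagonal problem.

Tensoring the data with $I_b$ replaces $\cS$ by the direct sum $\cS^b$. If $Z$ is admissible and $Q_0=\bigcap_iQ_i$, then $Z+Q_0$ is admissible. Factoring out $Q_0$ therefore lowers $\mu(\cS^b)$ by exactly $b\dim Q_0$, and we may assume $Q_0=0$ whenever convenient.

\begin{definition}
A \emph{$k$-tuple} is a vector space $N$ with subspaces $N_1,\dots,N_k$. It is \emph{reduced} if $\bigcap_iN_i=0$. A \emph{morphism} $\phi:N\to\cS$ is a linear map $N\to T$ with $\phi(N_i)\subset Q_i$ for all $i$. Its $i$th \emph{defect} is the nullity of the induced map $N/N_i\to T/P_i$.
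\end{definition}

The morphisms from a fixed tuple form a vector space. An admissible $Z$ is a tuple with subspaces $Z\cap Q_i$, and its inclusion has all defects zero. This tuple is reduced when $Q_0=0$. The next lemma is a converse.

\begin{lemma}\label{LEM:Defect}
From a reduced tuple $N$ and a morphism $\phi:N\to\cS$ with defects $\delta_i$, one obtains by linear algebra an admissible subspace of dimension at least $\dim N-\sum_i\delta_i$.
\end{lemma}

\begin{proof}
Choose $H_i\subset N$ of codimension $\delta_i$ with $H_i\cap\phi^{-1}(P_i)=N_i$, and let $H=\bigcap_iH_i$. Then $\phi(H)$ is admissible, and $H\cap\ker\phi\subset\bigcap_iN_i=0$.
\end{proof}

\section{Characterization for Three Pseudoskeletons}\label{SEC:Three}

For a subspace $S\subset T$ write $r_i(S)=\dim\big((S+P_i)/P_i\big)$. The cases $k<3$ are included below by adding zero terms.

\begin{theorem}\label{THM:Three}
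Let $k=3$ and $\F\neq\F_2$. Then
\[\rho=n-\dim(Q_1\cap Q_2\cap Q_3)-\max\Big(z+2t+\sum_{i=1}^3(x_i+y_i)\Big),\]
where the maximum is over nonnegative integers such that, whenever $\{i,j,l\}=[3]$,
\begin{align*}
y_i&\leq r_i(Q_j\cap Q_l),\\
y_i+t&\leq r_i\big((Q_i+Q_j)\cap(Q_i+Q_l)\big),\\
y_i+t+x_j&\leq r_i(Q_j),\\
y_i+t+x_j+x_l&\leq r_i(Q_j+Q_l),\\
y_i+t+x_j+x_l+z&\leq r_i(T).
\end{align*}
In particular $\rho_\K=\rho$ for every extension $\K$. Optimal mixing matrices can be found with polynomially many field operations.
\end{theorem}

\begin{proof}
Assume $Q_0=0$. By the classical decomposition of three subspaces (see \cite{GP}), a reduced triple $N$ is a direct sum of
\begin{itemize}
\item $z$ lines lying in no $N_i$;
\item for each $i$, $x_i$ lines lying only in $N_i$ and $y_i$ lines lying in exactly the other two subspaces;
\item $t$ planes in which the three subspaces are distinct lines.
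\end{itemize}
A morphism from $N$ is a free choice of one \emph{item} for each summand. For a line the item is a vector in $T$, $Q_i$ or $Q_j\cap Q_l$, respectively. For a plane it is a triple $(u_1,u_2,u_3)$ with $u_i\in Q_i$ and $u_1+u_2+u_3=0$.

Fix $i$. The $i$th defect vanishes precisely when the following vectors are independent modulo $P_i$: the $y_i$ vectors from $Q_j\cap Q_l$, the $t$ vectors $u_j$, the $x_j$ vectors from $Q_j$, the $x_l$ vectors from $Q_l$, and the $z$ vectors from $T$. Modulo $P_i$, each $u_j$ ranges over $(Q_i+Q_j)\cap(Q_i+Q_l)$. The image of this space contains that of $Q_j\cap Q_l$ and lies in the images of both $Q_j$ and $Q_l$.

Rado's theorem \cite{Rado} states that a family of subspaces has independent representatives if and only if every $s$ of its members span a space of dimension at least $s$. By the inclusions just noted, these conditions reduce to the displayed inequalities with index $i$. Applying this to an optimal admissible subspace shows that $\mu$ is at most the maximum.

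Conversely, take a feasible integer point and the corresponding triple $N$. For each $i$ there is a morphism $\phi_i$ whose $i$th defect is zero. This is witnessed by a nonzero minor, which is linear in each item that it involves. We make the three morphisms agree one item at a time, as in simultaneous matrix completion \cite{HKM}. With the other items fixed, the minors give at most three nonzero linear functionals of the current item, and we need a vector on which none of them vanishes. Suppose that $v$ works for the first one or two functionals and is killed by the next, $f$. Choose $w$ with $f(w)\neq0$. Then $w+cv$ works for all of these except for at most two values of $c$, and $|\F|\geq3$.

We end with one morphism having all defects zero, and Lemma \ref{LEM:Defect} proves the formula. The integer program can be solved by enumeration, and the $\phi_i$ can be found by matroid intersection \cite{Edmonds}.
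\end{proof}

The field $\F_2$ has to be excluded. The three-term expression with rows $(x_1,1)$, $(1,x_2)$ and $(x_3,1+x_3)$ can have rank one if and only if $\F$ has two distinct nonzero elements.

\section{Sums of Four Pseudoskeletons}\label{SEC:Four}

With four terms, exact field independence is lost even between $\R$ and $\C$. It survives asymptotically over every field.

\begin{theorem}\label{THM:Four}
There is an absolute constant $c$ such that, for $k=4$, every field $\F$ and every extension $\K$,
\[\rho^*\leq\rho_\K\leq\rho\leq\rho^*+c\,n^{3/4}.\]
Consequently $0\leq\rho^{(b)}/b-\rho^*\leq c\,n^{3/4}b^{-1/4}$ for every $b$.
\end{theorem}

\begin{theorem}\label{THM:FourAlg}
Let $k=4$, and let $\F$ be $\Q$ or a fixed finite field.
\begin{enumerate}[(i)]
\item Deciding whether $\rho\leq r$ is NP-complete, even for diagonal problems. It is NP-hard over every field of characteristic zero.
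\item For each fixed $\eps>0$, a randomized polynomial time algorithm finds, with probability at least $1/2$, mixing matrices with residual rank at most $\rho+\eps n$.
\end{enumerate}
\end{theorem}

Over these fields, the two theorems allow $\rho^*$ to be computed to any prescribed accuracy. In the language of \cite{YJ}, this applies to the optimal cost of linear schemes for computation broadcast with four users.

\subsection{Some auxiliary lemmata}

For $M\in\F^{s\times s}$ let $\Gamma(M)$ be the quadruple on $\F^s\oplus\F^s$ with subspaces
\[\F^s\oplus0,\qquad0\oplus\F^s,\qquad\{(v,v)\},\qquad\{(v,Mv)\}.\]
Similar matrices give isomorphic quadruples, and $\Gamma$ respects direct sums. Quadruples were classified by Nazarova and by Gelfand and Ponomarev \cite{GP}. We need only the following features of the list of canonical matrices, which is given over arbitrary fields in \cite{MZ}.

\begin{theorem}[\cite{GP,MZ}]\label{THM:GP}
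Every quadruple is isomorphic to the direct sum of some $\Gamma(M)$, possibly zero, and of quadruples from a list whose members we call \emph{discrete}. The number of discrete quadruples of each dimension is bounded by an absolute constant $c_0$. In a discrete quadruple, the four subspaces are the column spaces of $0/1$ matrices with a common partition into at most three block rows. Each block vanishes in all of its positions $(u,v)$ with $|u-v|>1$.
\end{theorem}

The first lemma is a quantitative version of the cutting argument in \cite{Eckert,Elek}. We need it to bound the number of different pieces as well as their size.

\begin{lemma}\label{LEM:Cut}
Let $N$ be a quadruple of dimension $d$, and let $e\geq1$ be an integer. There are subspaces $N_i'\subset N_i$ of codimension at most $3d/e$ such that $(N;N_1',\dots,N_4')$ is a direct sum of quadruples of dimension at most $3e$. These summands belong to at most $(3c_0+2)e$ isomorphism classes.
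\end{lemma}

\begin{proof}
\emph{First cut.} Consider a discrete summand of dimension $d'>3e$. Give level $u$ to the $u$th basis vector of each block row, and split the levels into consecutive intervals of length $e$, the last possibly shorter. There are at most $d'/e$ boundaries. In each generating matrix, only columns $u$ and $u+1$ can have entries on both sides of the boundary between levels $u$ and $u+1$. Discard these columns. Each subspace loses at most $2d'/e$ dimensions, and the summand splits into pieces of dimension at most $3e$.

Apply Theorem \ref{THM:GP} to these pieces. The whole quadruple is now a sum of discrete quadruples of dimension at most $3e$, which lie in at most $3c_0e$ classes, and of some $\Gamma(M)$.

\emph{Second cut.} Write $M$ as the direct sum of the companion matrices of its invariant factors. These factors form a chain under divisibility, so at most $e$ distinct ones have degree at most $e$. Leave their summands unchanged.

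For a factor of degree $s>e$, split the cyclic basis $v,Mv,\dots,M^{s-1}v$ into at most $2s/e$ intervals of length at most $e$. Whenever $M^uv$ ends an interval, discard the generator $(M^uv,M^{u+1}v)$ of the fourth subspace. This summand has dimension $2s$ and loses at most $2s/e$ generators. It splits into pieces that are determined by the lengths of the intervals, which gives at most $e$ further classes.
\end{proof}

The rank of a space of matrices can be much smaller than the normalized rank of its block enlargements \cite{FR}. The next lemma shows that the difference is small if the matrices are built from few kinds of narrow blocks.

\begin{lemma}\label{LEM:Round}
For $\ell\in[L]$, let $\cB_\ell$ be a linear space of maps $E_\ell\to W$, where $\dim E_\ell\leq h$. Let $s_\ell\geq0$ be integers with sum $s\geq1$. Suppose that some map
\[\Psi:\bigoplus_\ell E_\ell^{\,bs_\ell}\to W^b\]
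with all blocks in the corresponding spaces $\cB_\ell$ has nullity at most $b\eta$. Consider the maps $\Phi:\bigoplus_\ell E_\ell^{s_\ell}\to W$ with blocks in these spaces, and the inequality
\begin{equation}\label{EQN:Round}
\dim\ker\Phi\leq\eta+2Lh^2+Lh\lceil\log_2s\rceil+5.
\end{equation}
If $\F$ is finite, a uniformly random $\Phi$ satisfies \eqref{EQN:Round} with probability at least $7/8$. If $\F$ is infinite, \eqref{EQN:Round} holds outside the zero set of a nonzero polynomial.
\end{lemma}

\begin{proof}
For a family $D=(D_\ell)$ of subspaces $D_\ell\subset E_\ell$, let $\cB D$ be the span of all $Bx$ with $B\in\cB_\ell$ and $x\in D_\ell$. The map $\Psi$ sends $\bigoplus_\ell D_\ell^{bs_\ell}$ into $(\cB D)^b$, so
\begin{equation}\label{EQN:Hall}
\sum_\ell s_\ell\dim D_\ell\leq\dim\cB D+\eta.
\end{equation}

Let $\F=\F_q$ and $\theta=h+\lceil\log_2s\rceil$. Write the independent blocks of $\Phi$ as $B_1,\dots,B_s$, with $B_t\in\cB_{\ell(t)}$. Fix $D$ for the moment, and put
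\[U_t=\cB D+\im B_1+\dots+\im B_t,\qquad\kappa_t=\dim\big(B_t^{-1}(U_{t-1})/D_{\ell(t)}\big).\]
Call time $t$ \emph{good} if $\cB_\ell x$ has dimension at least $\theta$ modulo $U_t$ for every $\ell$ and every $x\in E_\ell\setminus D_\ell$. If a time is good, then so are all earlier times.

Condition on $B_1,\dots,B_{t-1}$, and suppose that time $t-1$ is good. For each $x\notin D_{\ell(t)}$, the probability that $B_tx\in U_{t-1}$ is at most $q^{-\theta}$. The conditional expectation of $q^{\kappa_t}$ is therefore at most $1+q^{h-\theta}\leq1+1/s$. Let $\kappa(D)$ be the sum of the $\kappa_t$ over those $t$ for which time $t-1$ is good. It follows that
\[\mathbb{E}\,q^{\kappa(D)}\leq(1+1/s)^s<3.\]
There are at most $q^{Lh^2}$ families $D$. By Markov's inequality and a union bound, with probability at least $1-3q^{-5}>7/8$ we have $\kappa(D)\leq Lh^2+5$ for all $D$ simultaneously.

Fix such a $\Phi$. We now choose $D$ depending on $\Phi$, starting from $D=0$. While time $s$ is not good, adjoin a violating vector $x$ to its $D_\ell$. Each step raises $\dim U_s$ by less than $\theta$, and there are at most $Lh$ steps. At the end all times are good, and \eqref{EQN:Hall} gives
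\begin{align*}
\rank\Phi+\theta Lh\geq\dim U_s&=\dim\cB D+\sum_\ell s_\ell(\dim E_\ell-\dim D_\ell)-\kappa(D)\\
&\geq\sum_\ell s_\ell\dim E_\ell-\eta-Lh^2-5.
\end{align*}
This is \eqref{EQN:Round}.

Now let $\F$ be infinite, and fix bases of all spaces. Let $\mathcal O\subset\F$ be the ring generated by the entries of the basis matrices of the $\cB_\ell$, the coordinates of the blocks of $\Psi$, and the inverse of a nonzero minor of $\Psi$ of order $\rank\Psi$. As $\mathcal O$ is finitely generated, its quotient by a maximal ideal is a finite field. The hypothesis holds over that field for the spans of the reduced matrices. By the finite case, some minor of the general $\Phi$, of the order required by \eqref{EQN:Round}, is nonzero after reduction. That minor is a nonzero polynomial over $\F$.
\end{proof}

\subsection{Proof of Theorem \ref{THM:Four}}

\begin{proof}
Clearly $\rho_\K\leq\rho$. Having residual rank at most $\rho_\K$ is a system of polynomial equations over $\F$ that is solvable in $\K$. By the Nullstellensatz it is solvable in an extension of some finite degree $b$. Replacing scalars by their $b\times b$ multiplication matrices gives $\rho^{(b)}\leq b\rho_\K$. Thus $\rho^*\leq\rho_\K$.

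For the main inequality we must show that $\mu(\cS)\geq\mu(\cS^b)/b-cn^{3/4}$ for every $b$. Assume $Q_0=0$, and let $Z$ be admissible for $\cS^b$, of dimension $d\leq bn$. Apply Lemma \ref{LEM:Cut} to $Z$ with $e=\lceil n^{1/4}\rceil$. We obtain a reduced quadruple of dimension $d$ that is a sum of $m_\ell$ copies of $N^\ell$ for $\ell\in[L]$, where $L=O(e)$ and $1\leq\dim N^\ell\leq3e$. Its inclusion into $\cS^b$ has all defects at most $3d/e$.

Put $s_\ell=\lfloor m_\ell/b\rfloor$, and let $N$ be the sum of $s_\ell$ copies of each $N^\ell$. Then $N$ is reduced, $\sum s_\ell\leq n$, and $\dim N\geq d/b-3eL$. If $N=0$ we are done.

Otherwise fix $i\in[4]$. Let $E_\ell=N^\ell/N^\ell_i$ and $W=T/P_i$, and let $\cB_\ell$ consist of the maps induced by morphisms $N^\ell\to\cS$. Restricting the inclusion to $bs_\ell$ copies of each $N^\ell$ verifies the hypothesis of Lemma \ref{LEM:Round} with $h=3e$ and $\eta=3n/e$. The morphisms $N\to\cS$ map linearly onto the space of maps $\Phi$ in that lemma. Hence one morphism satisfies \eqref{EQN:Round} for all four values of $i$. For finite $\F$ this follows from a union bound, and for infinite $\F$ from multiplying the four polynomials. By Lemma \ref{LEM:Defect},
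\[\mu(\cS)\geq\frac db-O\Big(\frac ne+e^3+e^2\log n\Big)=\frac db-O(n^{3/4}).\]

Finally, apply the bound to the data tensored with $I_b$. These have $bn$ columns and fractional minimum $b\rho^*$, which gives the last assertion.
\end{proof}

\subsection{Invariant subspaces}\label{SEC:Gadget}

All of our lower bounds come from one construction. Let $k\geq4$, let $\alpha_4,\dots,\alpha_k$ be operators on a space $E$, and let $p_1,\dots,p_k:E\to\F^a$ be linear. Put $\alpha_1=0$ and $\alpha_3=I$. On $E\oplus E$ define
\begin{align*}
Q_2&=0\oplus E,&\pi_2(u,v)&=p_2u,\\
Q_i&=\{(u,\alpha_iu):u\in E\},&\pi_i(u,v)&=p_i(v-\alpha_iu)\qquad(i\neq2).
\end{align*}
The \emph{basic system} has $T=E\oplus E$ and $P_i=\ker\pi_i$. If $\pi=(\pi_1,\dots,\pi_k)$ is injective, we use it to regard $E\oplus E$ as a subspace of $(\F^a)^k$. The \emph{enlarged system} has $T=(\F^a)^k$, $P_i=\{w:w_i=0\}$ and the same $Q_i$. It is the system of a diagonal problem with $ka$ columns. A subspace of $E$ is called invariant if it is invariant under all the $\alpha_i$.

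\begin{lemma}\label{LEM:Gadget}
The following hold in either system.
\begin{enumerate}[(i)]
\item If $V\subset E$ is invariant and every $p_i$ is injective on $V$, then $V\oplus V$ is admissible.
\item Suppose that $\mu\geq2a-\delta$ for an integer $0\leq\delta\leq2a$. Then there is a subspace $V\subset E$ with $a-2\delta\leq\dim V\leq a$ on which every $p_i$ is injective, and such that $\dim\big((\alpha_jV+V)/V\big)\leq4\delta$ for $j\geq4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate from the definitions. For (ii), take an admissible $Z$ of dimension $2a-\delta$. Each $P_i$ has codimension at most $a$, so $\dim(Z\cap Q_i)\geq a-\delta$. Write $Z\cap Q_1=V_1\oplus0$ and $Z\cap Q_2=0\oplus V_2$. Then $V_1$ and $V_2$ have dimension at most $a$, and $V_1\oplus V_2$ has codimension at most $\delta$ in $Z$. Consequently
\[\dim\{u\in V_1:\alpha_ju\in V_2\}\geq a-2\delta\qquad(j\geq3).\]
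For $j=3$ this says that $V=V_1\cap V_2$ has dimension at least $a-2\delta$. For $j\geq4$ it shows that $\alpha_j$ maps a subspace of codimension at most $2\delta$ in $V$ into $V_2$. Since $\dim(V_2/V)\leq2\delta$, the bound $4\delta$ follows.

If $v\in V$ and $p_iv=0$ for some $i\neq2$, then $(0,v)\in Z\cap P_i\subset Q_i$, so $v=0$. For $i=2$ use $(v,0)$ instead.
\end{proof}

\begin{proposition}\label{PROP:Gadget}
Suppose that $\zeta\in\F$ is not an eigenvalue of $\alpha_4$. By linear algebra one can construct a diagonal problem with $k$ blocks and an integer $r$ with the following property. For every extension $\K$, we have $\rho_\K\leq r$ if and only if $E\otimes\K$ has an invariant subspace that every $p_i$ maps bijectively onto $\K^a$.
\end{proposition}

\begin{proof}
If $\pi$ is injective, use the enlarged system, $r=(k-2)a$, and Lemma \ref{LEM:Gadget} with $\delta=0$. It remains to arrange injectivity.

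Let $E_0=E\oplus E$. Define $\iota_i:E\to E_0$ by $\iota_1u=(u,0)$, $\iota_2u=(0,u)$ and $\iota_i=0$ for $i\geq3$. Replace the data by
\[E'=E\oplus E_0,\qquad\alpha_j'=\alpha_j\oplus\zeta I\quad(j\geq4),\qquad p_i'(u,u_0)=(p_iu,\ u_0+\iota_iu).\]
By the choice of $\zeta$, every invariant subspace of $E'$ splits as $V\oplus V_0$. Bijectivity of $p_3'$ on it forces $V_0=E_0$. Then $p_i'$ is bijective on it if and only if $p_i$ is bijective on $V$. So the question is unchanged.

Suppose that the new maps $\pi_1,\pi_2,\pi_3$ vanish at $((u,u_0),(v,v_0))$. Then $v_0=-\iota_1v$, $u_0=-\iota_2u$ and $u_0=v_0$. The images of $\iota_1$ and $\iota_2$ meet only in zero, so all four vectors vanish.
\end{proof}

For example, let $k=4$, let $\alpha_4$ be the rotation of $\R^2$ through a right angle, and let every $p_i$ be the first coordinate. The resulting diagonal problem has $\rho_\C<\rho_\R$.

\subsection{Proof of Theorem \ref{THM:FourAlg}}

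Over $\Q$ we must control the size of the matrix $M$ in Theorem \ref{THM:GP}.

\begin{lemma}\label{LEM:Rational}
From a system $\cS$ over $\Q$ with $k=4$ one can compute, in polynomial time, a nonzero $g\in\Q[\lambda]$ with the following property. Given a quadruple $N^0$ and an integer $s\geq0$, consider all pairs $(M,\phi)$ where $M\in\Q^{s\times s}$, $\det g(M)\neq0$, and $\phi:N^0\oplus\Gamma(M)\to\cS$ is a morphism. A pair that minimizes all four defects simultaneously can be found, with probability at least $1/2$, in time polynomial in $s$ and the bit sizes of $\cS$ and $N^0$. In particular, some such pair has polynomial bit size.
\end{lemma}

\begin{proof}
Let $G_i$ be a matrix with kernel $Q_i$. A morphism $\Gamma(M)\to\cS$ is a pair of maps $\Phi_1,\Phi_2:\Q^s\to T$ such that
\[G_1\Phi_1=0,\quad G_2\Phi_2=0,\quad G_3(\Phi_1+\Phi_2)=0,\quad G_4(\Phi_1+\Phi_2M)=0.\]
Stack $\Phi_1$ and $\Phi_2$ into $\Phi$. The equations become $L_0\Phi+L_1\Phi M=0$, with $L_0$ and $L_1$ depending only on $\cS$. Let $h$ be the rank of $L_0+\lambda L_1$ over $\Q(\lambda)$, and let $g$ be a nonzero minor of order $h$.

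The coefficient matrix of the equations for $\Phi$ is obtained by substituting $M^T$ for $\lambda$ in this pencil. By the Smith form its rank is at most $hs$. It also has a fixed minor of order $hs$ equal to $\det g(M)$. When that minor is nonzero, Cramer's rule therefore gives all solutions in terms of $M$ and a fixed set of free entries of $\Phi$. Morphisms from $N^0$ are parametrized linearly.

Thus all pairs $(M,\phi)$ are parametrized by the points of an affine space at which $\det g(M)\neq0$. The entries of $\det g(M)\,\phi$ are polynomials of polynomially bounded degree. Each defect takes its least value wherever a suitable nonzero minor does not vanish. By the Schwartz--Zippel lemma, a random integer point from a box of polynomial side avoids the zeros of these four minors and of $\det g(M)$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:FourAlg}]
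\emph{Hardness.} We reduce from three-dimensional matching. Given triples $\tau_1,\dots,\tau_s\in[\nu]^3$, the question is whether some subfamily uses every element exactly once in each coordinate.

Choose distinct monic irreducible polynomials $f_1,\dots,f_s\neq\lambda$ of a common degree $d$. In characteristic zero take $f_j=\lambda-j$. Over a finite field, exhaustive search finds them with $d=O(\log s)$. Let $\alpha_4$ be the direct sum of their companion matrices, acting on $E=(\F^d)^s$. Its invariant subspaces are exactly the sums of subfamilies of the $s$ summands. For $i\leq3$, let $p_i:E\to(\F^d)^\nu$ send summand $j$ identically onto summand $\tau_j(i)$, and let $p_4=p_3$. All the $p_i$ are bijective on such a sum if and only if the subfamily is a perfect matching. Apply Proposition \ref{PROP:Gadget} with $\zeta=0$.

\emph{Membership in NP.} This is clear over a finite field. Over $\Q$, assume $Q_0=0$ and regard an optimal admissible subspace as a quadruple. By Theorem \ref{THM:GP} and the primary decomposition, it is isomorphic to
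\begin{equation}\label{EQN:Split}
N^{\rm d}\oplus\Gamma(M')\oplus\Gamma(M''),
\end{equation}
where $N^{\rm d}$ is a sum of discrete quadruples, $g(M'')$ is invertible, and $M'$ is a sum of companion matrices of powers of irreducible factors of $g$. These factors are computable in polynomial time \cite{LLL}, and the total dimension is at most $n$. So $N^0=N^{\rm d}\oplus\Gamma(M')$ has polynomial bit size. Lemma \ref{LEM:Rational} gives a morphism of polynomial bit size with all defects zero, from a reduced quadruple of dimension $\mu$. Lemmas \ref{LEM:Defect} and \ref{LEM:Kernel} turn it into optimal mixing matrices of polynomial bit size.

\emph{Approximation.} Again assume $Q_0=0$, and let $e=\lceil24/\eps\rceil$.

Over a finite field there are finitely many reduced quadruples of dimension at most $3e$, up to isomorphism. Hence they have polynomially many direct sums of dimension at most $n$. For each such sum, choose a uniformly random morphism and apply Lemma \ref{LEM:Defect}. Keep the best result. By Lemma \ref{LEM:Cut}, one of the sums has dimension $\mu$ and a morphism with all defects at most $3n/e$. By Lemma \ref{LEM:Round} with $b=1$, with probability at least $1/2$ we lose at most $12n/e+O_\eps(\log(2n))$ dimensions. This is at most $\eps n$ for large $n$. For bounded $n$, try each subspace of $\F^n$ as a kernel and solve the resulting linear equations for the $X_i$.

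Over $\Q$, start from \eqref{EQN:Split}. Apply the first cut in the proof of Lemma \ref{LEM:Cut} to $N^{\rm d}$ and the second cut to $\Gamma(M')$, without decomposing in between. This creates defects of at most $3n/e$. It replaces $N^{\rm d}\oplus\Gamma(M')$ by a reduced quadruple $N^0$ with two kinds of summands. The first kind have dimension at most $3e$ and subspaces spanned by $0/1$ vectors. The second kind come from the companion matrices of at most $e$ distinct polynomials, each of degree at most $e$ and a product of irreducible factors of $g$. For fixed $e$ there are polynomially many such $N^0$ of dimension at most $n$. Apply Lemmas \ref{LEM:Rational} and \ref{LEM:Defect} to each of them and each $s\leq n$. With probability at least $1/2$ the best result loses at most $12n/e\leq\eps n$ dimensions.
\end{proof}

\section{Sums of Five Pseudoskeletons}\label{SEC:Five}

A fifth term places two operators at our disposal in Section \ref{SEC:Gadget}. This is enough to make the problem universal and to obstruct both kinds of approximation in Section \ref{SEC:Four}.

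\begin{theorem}\label{THM:Five}
Let $k=5$.
\begin{enumerate}[(i)]
\item From a finite system of polynomial equations over a prime field $\F_0$, one can construct in polynomial time a diagonal problem over $\F_0$ and an integer $r$ such that, for every field $\K\supset\F_0$, the equations are solvable in $\K$ if and only if $\rho_\K\leq r$.
\item For every $a\geq1$ there is a rational diagonal problem of size $10a\times5a$ with $\rho_\C\leq3a$ and $\rho_\R\geq3a+a/48$.
\item There is $\eps>0$ such that, over any field of characteristic zero, it is NP-hard to approximate $\rho$ within $\eps n$ for general rational data $A,C_i,R_i$.
\end{enumerate}
\end{theorem}

The inequality $\rho_\K\leq r$ says that the residual factors through $\K^r$, which is itself a polynomial system. Part (i) is therefore a polynomial time equivalence. Over $\Q$, for instance, the five-term problem is equivalent to Hilbert's tenth problem for $\Q$, whereas the four-term problem is in NP.

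\subsection{Polynomial systems}

\begin{proof}[Proof of Theorem \ref{THM:Five}(i)]
Introduce auxiliary variables so that the equations have degree at most two in $x\in\K^s$. Add a second vector $y$ and the equations $x_j=y_j$. All equations can now be written as
\[(1,y)^TG_\ell\,(1,x)=0,\]
where $(1,x)$ and $(1,y)$ are column vectors with coordinates indexed by $0,\dots,s$.

On $E^\circ=\K^{s+1}\oplus\K^{s+1}$ consider the identity, the projection $(u,v)\mapsto(u,0)$, and the maps $(u,v)\mapsto(0,G_\ell u)$. List these operators as $M_1=I,M_2,\dots,M_t$. Let $p^\circ(u,v)=(u_0,v_1,\dots,v_s)$. A subspace is invariant under the projection and is mapped bijectively by $p^\circ$ if and only if it has the form
\[\K(1,x)\oplus\{v:(1,y)^Tv=0\}\]
for some $x$ and $y$. Such a subspace is invariant under all the $M_j$ if and only if $(x,y)$ solves the equations.

To pass to two operators, let $E=(E^\circ)^t$. In terms of the $t\times t$ matrix units $e_{jl}$, put
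\[\alpha_4=\sum_{j<t}e_{j,j+1}\otimes I,\qquad\alpha_5=\sum_je_{tj}\otimes M_j.\]
We claim that the unital algebra they generate contains every $e_{jl}\otimes I$. Use downward induction on $l$, and suppose that the claim holds for all larger column indices. Then the algebra contains
\[\alpha_5\alpha_4^{\,l-1}\Big(I-\sum_{l'>l}e_{l'l'}\otimes I\Big)=e_{tl}\otimes I.\]
Multiplying on the left by $\alpha_4^{t-j}$ gives $e_{jl}\otimes I$, which proves the claim.

It follows that the invariant subspaces of $E$ are exactly the spaces $V^t$ with $V$ invariant under all the $M_j$. Let every $p_i$ be the direct sum of $t$ copies of $p^\circ$. All data are defined over $\F_0$ and $\alpha_4$ is nilpotent, so Proposition \ref{PROP:Gadget} applies with $\zeta=1$.
\end{proof}

\subsection{Real and complex mixing matrices}

\begin{proof}[Proof of Theorem \ref{THM:Five}(ii)]
For $a\times a$ matrices put
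\[\Theta_Y(G,H)=GY-YG+H+YHY.\]
We first find integer matrices $G_4,H_4,G_5,H_5$, with $H_4$ invertible, such that
\begin{equation}\label{EQN:Theta}
\max_{j=4,5}\rank\Theta_Y(G_j,H_j)\geq a/8\qquad\text{for every real }Y.
\end{equation}

Work over $\C$, and write $\mathrm i=\sqrt{-1}$. For $0\leq g\leq a/2$, let $\mathcal Y_g$ be the set of matrices whose eigenspaces for $\mathrm i$ and $-\mathrm i$ both have dimension $g$. Every real matrix lies in some $\mathcal Y_g$. Choosing the two eigenspaces and then the rest of the matrix shows that
\[\dim\mathcal Y_g\leq2g(a-g)+a(a-2g)=a^2-2g^2.\]
Under the trace pairing, the annihilator of the image of $\Theta_Y$ consists of the $\Lambda$ with $\Lambda Y=Y\Lambda$ and $(I+Y^2)\Lambda=0$. Such a $\Lambda$ is a sum of two maps, from the cokernel of $Y\mp\mathrm iI$ to its kernel. So for $Y\in\mathcal Y_g$ the annihilator has dimension $2g^2$, and $\ker\Theta_Y$ has dimension $a^2+2g^2$.

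The matrices of rank at most $t$ form a variety of dimension at most $2at$. Hence the tuples $(G_4,H_4,G_5,H_5)$ for which both ranks are at most $t$, for some $Y\in\mathcal Y_g$, form a constructible set of dimension at most
\[a^2-2g^2+2(a^2+2g^2+2at)\leq\tfrac72a^2+4at.\]
This is less than $4a^2$ when $t<a/8$. Any integer point outside the Zariski closures of these sets, with $\det H_4\neq0$, satisfies \eqref{EQN:Theta}.

Now let $E=\Q^a\oplus\Q^a$ and
\[\alpha_j=\begin{bmatrix}G_j&-H_j\\ H_j&G_j\end{bmatrix}\qquad(j=4,5).\]
Let $p_1$ be the second coordinate projection, and let the other $p_i$ be the first. If $\pi(u,v)=0$, then $\pi_1,\pi_2,\pi_3$ force $v=0$ and $u=(0,w)$, and $\pi_4$ forces $H_4w=0$. So $\pi$ is injective. The enlarged system gives a diagonal problem with $5a$ columns, and with $\dim(P_i/Q_i)=2a$ rows in each block.

Over $\C$ the subspace $\{(x,\mathrm ix)\}$ is invariant, and every $p_i$ is injective on it. Thus $\rho_\C\leq3a$. Suppose that $\rho_\R=3a+\delta$, or put $\delta=0$ if $\rho_\R<3a$. The subspace $V$ from Lemma \ref{LEM:Gadget}(ii) lies in the graph of a real matrix $Y$, with codimension at most $2\delta$. The map that $\alpha_j$ induces from this graph to the quotient by the graph has matrix $\Theta_Y(G_j,H_j)$, and its rank is at most $4\delta+2\delta$. By \eqref{EQN:Theta}, $\delta\geq a/48$.
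\end{proof}

\subsection{Hardness of approximation}

We use three known results. Here $\Pi_V$ denotes the orthogonal projection onto $V$.
\begin{enumerate}[(a)]
\item There are constants $B$ and $\gamma>0$ with the following property \cite{Petrank}. For three-dimensional matching on $[\nu]^3$ with at most $B\nu$ triples, it is NP-hard to distinguish instances that have a perfect matching from those in which every matching has at most $(1-\gamma)\nu$ triples.
\item The group $SL_3(\Z)$ is generated by an elementary matrix $\sigma_4$ and a cyclic permutation matrix $\sigma_5$, and it has property (T) \cite{BHV}. So there is a constant $\kappa$ such that, in every unitary representation, the squared distance from a vector $\xi$ to the fixed vectors is at most $\kappa\max_j\|\sigma_j\xi-\xi\|^2$.
\item Let $E=E_1\oplus\dots\oplus E_s$ be an orthogonal decomposition of a complex inner product space, and let $(\C^\times)^s$ act by scaling the summands. The moment map $V\mapsto(\tr\Pi_V\Pi_{E_j})_j$ sends each orbit closure in a Grassmannian of $E$ onto a convex set \cite[Theorem 2]{Atiyah}.
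\end{enumerate}

\begin{proof}[Proof of Theorem \ref{THM:Five}(iii)]
Take an instance $\tau_1,\dots,\tau_s$ as in (a). Let $\eta>0$ be a small constant, to be fixed below. By the prime number theorem we can find, in polynomial time, distinct primes $q_1,\dots,q_s$ and a polynomially bounded integer $D$ such that the numbers $D_j=q_j^2+q_j$ lie in $[(1-\eta)D,D]$.

Let $E_j$ be the space of functions with sum zero on the projective plane over $\F_{q_j}$. It has dimension $D_j$ and carries a unitary representation of $SL_3(\Z)$ that is defined over $\Q$. The action on the plane is doubly transitive, so $E_j$ is irreducible over $\C$. The $E_j$ have different dimensions and are therefore inequivalent.

Let $\alpha_4$ and $\alpha_5$ be the actions of $\sigma_4$ and $\sigma_5$ on $E=\bigoplus_jE_j$, and put $a=\nu D$. For $i\leq3$, let $p_i:E\to(\Q^D)^\nu$ embed $E_j$ into summand $\tau_j(i)$. Let $p_4=p_5=p_3$. We use the basic system, for which $n=2\dim E\leq2Ba$. For $S\subset[s]$ write $E_S=\bigoplus_{j\in S}E_j$.

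If $S$ is a perfect matching, Lemma \ref{LEM:Gadget}(i) applied to $E_S$ gives $\mu\geq2a-2\eta a$ over $\Q$. We shall show that if $\mu\geq2a-3\eta a$ over $\C$, then there is a matching with more than $(1-\gamma)\nu$ triples. For every $\F$ of characteristic zero, the Nullstellensatz gives $\rho_\C\leq\rho_\F\leq\rho_\Q$. The two cases in (a) are then separated by $\eta a\geq\eta n/(2B)$, which proves the theorem. All implied constants below depend only on $B$ and $\kappa$.

Let $V$ be given by Lemma \ref{LEM:Gadget}(ii) over $\C$, with $\delta\leq3\eta a$. Let $\mathcal V$ be the closure of its orbit under the torus in (c). The torus commutes with $\alpha_4$ and $\alpha_5$, and rank cannot increase in a limit. So every $V'\in\mathcal V$ satisfies $\dim((\alpha_iV'+V')/V')\leq4\delta$ for $i=4,5$. Hence, in the Frobenius norm,
\[\|\alpha_i\Pi_{V'}\alpha_i^{-1}-\Pi_{V'}\|^2\leq8\delta.\]
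Apply (b) to the action by conjugation on the operators of $E$. By Schur's lemma its fixed vectors are spanned by the $\Pi_{E_j}$. With $c_j(V')=\tr(\Pi_{V'}\Pi_{E_j})/D_j\in[0,1]$, we obtain
\begin{equation}\label{EQN:T}
\sum_jD_j\,c_j(V')\big(1-c_j(V')\big)\leq8\kappa\delta=O(\eta a)\qquad(V'\in\mathcal V).
\end{equation}

Put $c_j=c_j(V)$ and $S=\{j:c_j>1/2\}$. By \eqref{EQN:T},
\[\sum_jD_j|c_j-\mathbf 1_S(j)|=O(\eta a).\]
Since $\sum_jD_jc_j=\dim V$, both $\dim E_S$ and $\sum_{j\in S}D_jc_j$ equal $a+O(\eta a)$.

We also need $V$ and $E_S$ to have a large intersection. Scale the summands outside $S$ by a factor tending to infinity. The limit $V'\in\mathcal V$ is the direct sum of $V\cap E_S$ and the projection of $V$ to $E_S^\perp$. With $c_j'=c_j(V')$ we thus have $\sum_{j\in S}D_jc_j'=\dim(V\cap E_S)$. By (c), the midpoint $c''=(c+c')/2$ comes from a member of $\mathcal V$, so it satisfies \eqref{EQN:T}. As $c_j''(1-c_j'')\geq(c_j-c_j')^2/4$, we get $\sum_jD_j(c_j-c_j')^2=O(\eta a)$. The Cauchy--Schwarz inequality and $\dim E\leq Ba$ now give
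\[\dim(V\cap E_S)\geq a-O(\sqrt\eta\,a).\]

Each $p_i$ is injective on $V\cap E_S$. So in each of the three coordinates, the triples in $S$ use at least $(1-O(\sqrt\eta))\nu$ different elements. On the other hand,
\[|S|\leq\frac{\dim E_S}{(1-\eta)D}\leq(1+O(\eta))\nu.\]
For each coordinate and each element, mark all but one of the triples of $S$ that use that element in that coordinate. At most $O(\sqrt\eta)\nu$ triples are marked, and the others form a matching of size at least $(1-O(\sqrt\eta))\nu$. This exceeds $(1-\gamma)\nu$ once $\eta$ is small enough.
\end{proof}

We do not know whether the exponent $3/4$ in Theorem \ref{THM:Four} is optimal, or even whether $\rho-\rho^*$ is unbounded for four terms. We have also not determined the exact three-term minimum over $\F_2$.

\begin{thebibliography}{99}

\bibitem{Atiyah} M.~F. Atiyah. Convexity and commuting Hamiltonians. \emph{Bull. London Math. Soc.} 14, 1982.

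\bibitem{BHV} B.~Bekka, P.~de la Harpe, and A.~Valette. \emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.

\bibitem{BFS} J.~F. Buss, G.~S. Frandsen, and J.~O. Shallit. The computational complexity of some problems of linear algebra. \emph{J. Comput. System Sci.} 58, 1999.

\bibitem{CJRW} N.~Cohen, C.~R. Johnson, L.~Rodman, and H.~J. Woerdeman. Ranks of completions of partial matrices. \emph{Oper. Theory Adv. Appl.} 40, 1989.

\bibitem{Eckert} S.~Eckert. Tame hereditary path algebras and amenability. arXiv preprint, 2018.

\bibitem{Edmonds} J.~Edmonds. Matroid intersection. \emph{Ann. Discrete Math.} 4, 1979.

\bibitem{Elek} G.~Elek. Infinite dimensional representations of finite dimensional algebras and amenability. \emph{Math. Ann.} 369, 2017.

\bibitem{FR} M.~Fortin and C.~Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.} 52, 2004.

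\bibitem{GP} I.~M. Gelfand and V.~A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. \emph{Colloq. Math. Soc. J\'anos Bolyai} 5, 1972.

\bibitem{GTZ} S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.} 261, 1997.

\bibitem{GW} B.~Grossmann and H.~J. Woerdeman. Fractional minimal rank. arXiv:1710.07343.

\bibitem{Hamm} K.~Hamm. Generalized pseudoskeleton decompositions. arXiv:2206.14905.

\bibitem{HH} K.~Hamm and L.~Huang. Perspectives on CUR decompositions. \emph{Appl. Comput. Harmon. Anal.} 48, 2020.

\bibitem{HKM} N.~J.~A. Harvey, D.~R. Karger, and K.~Murota. Deterministic network coding by matrix completion. In \emph{Proc. SODA}, 2005.

\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra, and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.

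\bibitem{LZ} A.~Lubotzky and E.~Zelmanov. Dimension expanders. \emph{J. Algebra} 319, 2008.

\bibitem{MS} G.~Marsaglia and G.~P.~H. Styan. Equalities and inequalities for ranks of matrices. \emph{Linear Multilinear Algebra} 2, 1974.

\bibitem{MZ} G.~Medina and A.~Zavadskij. The four subspace problem: an elementary solution. \emph{Linear Algebra Appl.} 392, 2004.

\bibitem{Peeters} R.~Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica} 16, 1996.

\bibitem{Petrank} E.~Petrank. The hardness of approximation: gap location. \emph{Comput. Complexity} 4, 1994.

\bibitem{Rado} R.~Rado. A theorem on independence relations. \emph{Quart. J. Math.} 13, 1942.

\bibitem{Reineke} M.~Reineke. Every projective variety is a quiver Grassmannian. \emph{Algebr. Represent. Theory} 16, 2013.

\bibitem{Ringel} C.~M. Ringel. Quiver Grassmannians for wild acyclic quivers. \emph{Proc. Amer. Math. Soc.} 146, 2018.

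\bibitem{Tian} Y.~Tian. The minimum rank of a $3\times3$ partial block matrix. \emph{Linear Multilinear Algebra} 50, 2002.

\bibitem{TVZ} L.~Tun\c{c}el, S.~A. Vavasis, and J.~Zhou. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv preprint, 2022.

\bibitem{Woe} H.~J. Woerdeman. Minimal rank completions for block matrices. \emph{Linear Algebra Appl.} 121, 1989.

\bibitem{YJ} Y.~Yao and S.~A. Jafar. The capacity of 3 user linear computation broadcast. \emph{IEEE Trans. Inform. Theory} 70, 2024.

\end{thebibliography}

\end{document}
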